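# Online Convex Optimization Against Adversaries with Unordered Memory and Application to Overlapping Portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online convex optimization with memory, each loss depends on the player's last $m$ decisions, and the minimax policy regret over $T$ rounds is known to be $\Theta(\sqrt{mT})$. We ask what changes if the adversary remembers these decisions but not their order. For smooth symmetric losses on a Euclidean ball of dimension at least $\log T$, we show that the minimax policy regret is
$$\Theta\Big(\sqrt T+m^{2/3}\,T^{1/3}\log^{2/3}(eT/m)\Big).$$
Memory therefore costs only a constant factor up to $m\asymp T^{1/4}/\log T$. For strongly convex losses the rate is $\Theta(m+\log T)$, where the known bound is $O(m\log T)$. The improvement needs both symmetry and smoothness, and the standard algorithm does not attain it. Our algorithm is deterministic and cancels the lag of a memoryless learner with a linear filter. We apply it to portfolios held in overlapping tranches.

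## 1 Introduction

In Online Convex Optimization (OCO), a player repeatedly selects a point of a convex set and is then charged by a convex function. Anava, Hazan and Mannor [AHM13] extended this game to losses that depend on a window of $m$ recent decisions, building on work on the experts problem [MOSW02]. They measured performance by *policy regret* [ADT12] and showed that Regularized Follow The Leader (RFTL) keeps its $\sqrt T$ rate, because its decisions change slowly. Kumar, Dean and Kleinberg [KDK23] later determined the price of the window: in the normalization used here, the minimax rate is $\sqrt{mT}$. The upper bound also appears in [ZYWZ23].

The lower bound uses the order of the window. The adversary draws a random sign and charges only the decisions made before the sign was revealed, so memory acts like delayed feedback [WO02]. Many natural losses cannot do this. A moving average, a variance over the window, and the return of a book of equally weighted positions all treat old and new entries alike. The mean-reversion criterion of [AHM13] is itself built from the first two moments of a window. This suggests a question that we have not found in the literature:

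> *What is the price of memory when the adversary remembers what was played, but not in which order?*

One might expect the same price, since a moving average lags about $m/2$ rounds behind the current decision. For RFTL this is correct. A better player overshoots, so that the average of her window catches up. Overshooting spreads out the decisions in the window, which the adversary can also penalize. We determine the optimal balance between the two effects.

### 1.1 Summary of Results

Throughout, $L=\log(eT/m)$ and $\Psi=(m^2TL^2)^{1/3}$.

| Smooth symmetric losses | Previous bound | Our upper bound | Our lower bound |
|---|---|---|---|
| Convex, ball in $\mathbb R^n$ | $O(\sqrt{mT})$ | $O(\sqrt T+\Psi)$ | $\Omega(\sqrt T+\Psi)$ for $n\ge\log T$ |
| Strongly convex, ball in $\mathbb R^n$ | $O(m\log T)$ | $O(m+\log T)$ | $\Omega(m+\log T)$ |

*Table 1: Policy regret for windows of length $m$. The previous bounds are those for general Lipschitz losses. The first is from [KDK23, ZYWZ23]. The second follows from the analysis of [AHM13] when the Lipschitz constants on and off the diagonal are kept separate.*

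For example, at $m=\sqrt T$ the rate falls from $T^{3/4}$ to $(T\log T)^{2/3}$. The upper bounds in the table do not depend on the dimension. They extend to every convex body, with a factor depending on its barrier parameter in the memory term only. For short windows we recover even the optimal memoryless constant.

Two matters remain open. We do not know whether the barrier factor is necessary, and for $n<\log T$ our convex lower bound lacks the factor $L^{2/3}$.

Several earlier works exploit other structure. The tallying bandits of [MLS22] have losses that depend on how often an arm was recently played, but the arms are finite in number and the loss functions do not change over time. Smoothness makes delays cheap for i.i.d. losses [AD11], whereas our losses are adversarial. Simchowitz [Sim20] obtains logarithmic regret when decisions enter through a convolution that is invertible on the unit circle. The moving average is not invertible there, and its zeros produce our rate.

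We also borrow tools. Spectral factorization is the classical way to trade tracking error against effort in linear control [KS72]. Frequency-domain and passivity arguments are applied to optimization and learning in [LRP16, CP21]. Perturbing RFTL within the Dikin ellipsoid of a barrier is from [AHR08]. Our lower bound uses the logarithmic cutoff of planar potential theory.

## 2 Preliminaries and Model

We assume $2\le m\le T$ and $T\ge3$. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences, while numbered constants are fixed.

### 2.1 The Framework of OCO with Memory

The decision set $\mathcal K\subset\mathbb R^n$ is a convex body inside the unit ball. The player chooses $x_{2-m},\dots,x_1\in\mathcal K$ before seeing any loss. In round $t$ she suffers $f_t(\mathbf x_t)$, where $\mathbf x_t=(x_{t-m+1},\dots,x_t)$. She then observes $f_t:\mathcal K^m\to\mathbb R$ and chooses $x_{t+1}$. The adversary is oblivious. Our $m$ is the window length, which is $m+1$ in [AHM13].

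With $\tilde f_t(x)=f_t(x,\dots,x)$, the policy regret is
$$R_{T,m}=\sum_{t=1}^Tf_t(\mathbf x_t)-\min_{x\in\mathcal K}\sum_{t=1}^T\tilde f_t(x).$$

Windows carry the norm $\|\mathbf x\|^2=\frac1m\sum_i\|x_i\|^2$, so a constant window has the norm of its entry. For any sequence we write $\bar x_t=\frac1m\sum_{i=0}^{m-1}x_{t-i}$, and we set $\operatorname{Var}(\mathbf x_t)=\frac1m\sum_{i=0}^{m-1}\|x_{t-i}-\bar x_t\|^2$.

### 2.2 Unordered Memory

We call $f_t$ *admissible* if it has the following three properties.

1. $f_t$ is $1$-Lipschitz and $\tilde f_t$ is convex.
2. $f_t$ is *smooth*: its gradient is $1$-Lipschitz with respect to the window norm.
3. $f_t$ is *symmetric*: permuting its arguments does not change its value.

Property 1 is the usual setting. Under it, RFTL has regret $O(\sqrt{mT})$, and this is optimal [KDK23]. Convexity is required only on the diagonal. Up to scaling by a factor independent of $m$, properties 2 and 3 hold for $\ell(\bar x)$, for $\frac1m\sum_i\ell(x_i)$ and for $\frac1{m^2}\sum_{i,j}k(x_i,x_j)$, whenever $\ell$ and $k$ are smooth.

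At a constant window $(w,\dots,w)$, symmetry makes the $m$ partial gradients equal, and their sum is $\nabla\tilde f_t(w)$. Smoothness then gives, for every $w\in\mathcal K$,
$$f_t(\mathbf x_t)\le\tilde f_t(w)+\langle\nabla\tilde f_t(w),\bar x_t-w\rangle+\frac1{2m}\sum_{i=0}^{m-1}\|x_{t-i}-w\|^2.\tag{1}$$
Our upper bounds use symmetry and smoothness only through (1).

## 3 Policy Regret for Smooth Symmetric Loss Functions

This section gives the algorithm and its guarantees. The proofs are in Appendix A.

Let $h(z)=\frac1m(1+z+\dots+z^{m-1})$. For $\epsilon\in(0,1]$, let $\phi(z)=\sum_{i=0}^{m-1}\phi_iz^i$ be the real polynomial with $\phi(1)=1$ and no zeros in the closed unit disc such that
$$|\phi(z)|^2=|h(z)|^2+\epsilon\big(1-|h(z)|^2\big)\qquad(|z|=1).\tag{2}$$
Put $\tau=\frac{m+1}2-\phi'(1)$.

The algorithm has a learning rate $\eta$ and a parameter $\kappa\ge1$. We require $\kappa\eta m\le c_0$ and set
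$$\delta=\eta m,\qquad\Lambda=\log\frac1{\kappa\delta},\qquad\epsilon=C_0\big(\kappa\eta+(\kappa\delta\Lambda)^2\big),\tag{3}$$
where $c_0,C_0$ are the absolute constants of Lemma A.2.

It also uses a memoryless *base learner*, which supplies a point $w_t\in\mathcal K$ and a symmetric matrix $A_t$ such that $w_{t+1}\approx w_t-\eta A_t^2g_t$. On the unit ball we take RFTL with regularizer $-\sqrt{1-\|x\|^2}$:
$$\Phi(\theta)=\sqrt{1+\|\theta\|^2},\quad\theta_t=-\eta\sum_{s<t}g_s,\quad w_t=\nabla\Phi(\theta_t),\quad A_t=\nabla^2\Phi(\theta_t)^{1/2}.\tag{4}$$
The base learner for other sets is given in Lemma A.5. Below, $\Pi_{\mathcal K}$ is Euclidean projection.

> **Algorithm 1** Lag-Compensated RFTL
>
> 1. Input: $\eta$, $\kappa$ and a base learner. Compute $\phi$ and $\tau$ from (2) and (3).
> 2. Set $p_t=q_t=0$ and $x_t=w_1$ for $t\le1$.
> 3. For $t=1,\dots,T$:
>    - Play $x_t=\Pi_{\mathcal K}\big(w_t+A_t(p_t-q_t)\big)$ and suffer $f_t(\mathbf x_t)$.
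>    - Pass $g_t=\nabla\tilde f_t(w_t)$ to the base learner.
>    - Set $q_{t+1}=q_t-\eta A_tg_t$.
>    - Solve $\sum_{i=0}^{m-1}\phi_i\,p_{t+1-i}=\bar p_t-\tau\eta A_tg_t$ for $p_{t+1}$.

Here $q_t$ is a linear model of the base learner, and $p_t$ is a sequence whose *moving average* performs almost as well as $q_t$. Their difference is the overshoot.

In the limit $\epsilon=0$ we have $\phi=h$ and $\bar p_t=q_t$ exactly. But then $p_{t+1}=p_{t+1-m}-\eta mA_tg_t$, so the $m$ residue classes of time drift apart. A positive $\epsilon$ damps this drift and leaves an effective delay $\tau-1=O(m\sqrt\epsilon\log(e/\epsilon))$. In the regret bound, the usual cost $\eta m$ per round is replaced by roughly its square.

**Theorem 3.1.** *For admissible losses, a deterministic player can guarantee the following.*

*(a) If $\mathcal K$ is the unit ball, then $R_{T,m}=O(\sqrt T+\Psi)$.*

*(b) If $\mathcal K$ has a $\nu$-self-concordant barrier, then $R_{T,m}=O\big(\sqrt T+(\nu\log T)^{1/6}\Psi\big)$.*

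*(c) If moreover $\chi=m^2\sqrt{\nu\log^5T/T}$ is below an absolute constant, then $R_{T,m}\le(1+O(\chi^{1/4}))\sqrt T$.*

The player runs Algorithm 1, except in a range of parameters where the stated bound is already $\Omega(\sqrt{mT})$ and plain RFTL suffices. The ball has $\nu=1$, and every convex body has $\nu=O(n)$ [NN94]. The leading constant in (c) is optimal even without memory [ABRT08].

**Theorem 3.2.** *Suppose the losses are admissible, each $\tilde f_t$ is $\mu$-strongly convex with $0<\mu\le1$, and $\mathcal K$ has a $\nu$-self-concordant barrier. Then Algorithm 1, run in stages of doubling length, guarantees*
$$R_{T,m}\le\frac{\log T}{2\mu}+C_\mu\,\nu m,$$
*where $C_\mu$ depends only on $\mu$.*

## 4 Lower Bounds on the Policy Regret

The proofs for this section are in Appendix B. The hard convex losses are the jointly convex quadratics
$$f_t(\mathbf x_t)=\tfrac12\langle g_t,\bar x_t\rangle+\tfrac14\operatorname{Var}(\mathbf x_t),\qquad\|g_t\|\le1.\tag{5}$$

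If $g_t$ keeps a random sign for $d$ rounds at a time, the best fixed decision gains about $\sqrt{dT}$. A player who reacts to the signs pays in variance, and nets only $O(d^2/m^2)$ per round. Optimizing $d$ gives $(m^2T)^{1/3}$. To obtain the logarithm, the adversary follows each random impulse with fading echoes at multiples of $m$.

**Theorem 4.1.** *Let $\mathcal K$ be the unit ball of $\mathbb R^n$. For every randomized player, each of the following holds for some sequence of admissible losses.*

*(a) $\mathbb E R_{T,m}\ge c\big(\sqrt T+(m^2T)^{1/3}\big)$.*

*(b) $\mathbb E R_{T,m}\ge c(\sqrt T+\Psi)$, provided $n\ge\log T$.*

*(c) $\mathbb E R_{T,m}\ge c(m+\log T)$, with every $\tilde f_t$ being $\frac12$-strongly convex.*

The next statement shows that both assumptions are needed, and that the standard algorithm does not benefit from them.

**Proposition 4.2.** *Let $\mathcal K=[-1,1]$ and $T\ge3m$. If either symmetry or smoothness is dropped, the minimax policy regret is $\Theta(\sqrt{mT})$. Moreover, for every learning rate, RFTL with regularizer $x^2/2$ and initial decisions $0$ has policy regret $\Omega(\sqrt{mT})$ on some admissible linear losses.*

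## 5 Application to Overlapping Portfolios

A common way to trade with a holding period of $m$ days is to divide the capital into $m$ tranches and reinvest one of them each day [JT93]. Let $x_t$, in the unit ball, be the position of the tranche opened on day $t$. Let $r_t$ be the vector of price changes on day $t$, with $\|r_t\|\le1$. The open tranches earn $z_i=\langle r_t,x_{t-i}\rangle$, and the book earns their mean $\bar z$. Consider
$$f_t(\mathbf x_t)=-\bar z+\alpha\bar z^2+\frac\lambda m\sum_{i=0}^{m-1}(z_i-\bar z)^2,\qquad0\le\alpha\le1,\quad|\lambda|\le1.$$
This is a quadratic utility loss for the book, together with a penalty or reward for dispersion among tranches. For $\lambda<0$ it need not be jointly convex.

**Corollary 5.1.** *For every sequence of price changes, the policy regret against the best fixed position can be kept at $O(\sqrt T+\Psi)$, independently of the number of assets. If the holding cost $\frac12\|\mathbf x_t\|^2$ is added to each loss, it can be kept at $O(m+\log T)$.*

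*Proof.* The linear map $\mathbf x\mapsto z$ has norm at most $1$ in the window norms, and the quadratic part of $f_t$ has Hessian of norm at most $2$. Also $\tilde f_t(x)=-\langle r_t,x\rangle+\alpha\langle r_t,x\rangle^2$ is convex. So $f_t/3$ is admissible. With the holding cost, a quarter of the loss is admissible and $\frac14$-strongly convex on the diagonal. Apply Theorems 3.1(a) and 3.2. ∎

It matters that all tranches are evaluated on the same day's prices. The mean-reversion loss of [AHM13] pairs each decision with a different day's prices. It is therefore not symmetric in the decisions, and our results do not cover it.

## Appendix A: Complete Analysis for Section 3

After recalling some classical facts, we analyze the linear filter (A.2) and transfer its guarantee to a constrained learner (A.3). The two theorems follow in A.4 and A.5.

### A.1 Background

We use three results from complex analysis [RS02, Sha93].

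- **Fejér–Riesz.** A strictly positive cosine polynomial of degree less than $m$ equals $|\phi|^2$ on the unit circle, for a real polynomial $\phi$ of degree less than $m$ with no zeros in the closed disc. This justifies (2).
- **Growth and Bernstein inequalities.** If $P$ is a polynomial of degree at most $k$ and $0<r<1$, then $\max_{|z|=1}|P|\le r^{-k}\max_{|z|=r}|P|$ and $\max_{|z|=1}|P'|\le k\max_{|z|=1}|P|$.
- **Julia's lemma.** If $B$ is a holomorphic self-map of the open disc that is analytic at $1$ with $B(1)=1$, then
$$\frac{|1-B(z)|^2}{1-|B(z)|^2}\le B'(1)\frac{|1-z|^2}{1-|z|^2}\qquad(|z|<1).$$

Let $\mathcal R$ be a $\nu$-self-concordant barrier for $\mathcal K$, with $\nu\ge1$, normalized to have minimum value $0$ at $x_c$. Write $\|v\|_x^2=v^\top\nabla^2\mathcal R(x)v$. The following hold for interior points $x$ [NN94].

- **(B1)** If $r=\|y-x\|_x<1$, then $y$ is an interior point and $(1-r)^2\nabla^2\mathcal R(x)\preceq\nabla^2\mathcal R(y)\preceq(1-r)^{-2}\nabla^2\mathcal R(x)$.
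- **(B2)** $\langle\nabla\mathcal R(x),y-x\rangle\le\nu$ for $y\in\mathcal K$.
- **(B3)** $\mathcal R((1-\alpha)y+\alpha x_c)\le\nu\log(1/\alpha)$ for $y\in\mathcal K$ and $0<\alpha\le1$.

Finally, let $z=e^{\mathrm i\omega}$ with $|\omega|\le\pi$. Then
$$|h|=\frac{|\sin(m\omega/2)|}{m|\sin(\omega/2)|}\ge\frac{|\sin(m\omega/2)|}{m|\omega|/2},\qquad1-|h|^2\ge c\min\{1,m^2\omega^2\}.\tag{6}$$
For $|\omega|\le\pi/m$, the second bound follows from $1-|h|^2=\frac2{m^2}\sum_{j=1}^{m-1}(m-j)(1-\cos j\omega)$. For other $\omega$, it follows from $|h|\le1/(m\sin\frac\pi{2m})\le1/\sqrt2$.

### A.2 The Linear Filter

Let $B(z)=zh(z)/\phi(z)$. It is analytic on a neighborhood of the closed disc, with $B(0)=0$, $B(1)=1$ and $B'(1)=\tau$. By (2), (6) and the maximum principle, $|B|<1$ on the closed disc except at $z=1$.

**Lemma A.1.** $1\le\tau\le1+C_1m\sqrt\epsilon\log(e/\epsilon)$.

*Proof.* Neither $h$ nor $\phi$ vanishes in the open disc. So for $0<r<1$, Poisson's formula gives
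$$\log\frac{\phi(r)}{h(r)}=\frac1{2\pi}\int_{-\pi}^\pi\frac{1-r^2}{|e^{\mathrm i\omega}-r|^2}\log\Big|\frac\phi h\Big|\,d\omega.$$
Divide by $1-r$ and let $r\to1$. This yields
$$\tau-1=\frac1{2\pi}\int_{-\pi}^\pi\frac{\log\big(1+\epsilon(|h|^{-2}-1)\big)}{|1-e^{\mathrm i\omega}|^2}\,d\omega\ \ge0.$$
Dominated convergence applies because $|e^{\mathrm i\omega}-r|^2\ge r|e^{\mathrm i\omega}-1|^2$ and the last integral is finite, as we now check.

Substituting $s=m\omega/2$ and using (6) bounds it by
$$Cm\int_0^\infty s^{-2}\log\Big(1+\epsilon\Big(\frac{s^2}{\sin^2s}-1\Big)\Big)ds.$$
On $[0,\pi/2]$ the integrand is $O(\epsilon)$. For $s=k\pi+y$ with $k\ge1$ and $|y|\le\pi/2$, it is at most $Ck^{-2}\log(1+C\epsilon k^2/y^2)$. We have $\int_{|y|\le\pi/2}\log(1+a^2/y^2)\,dy\le C\log(1+a)$ for $a>0$. Hence
$$\tau-1\le Cm\Big(\epsilon+\sum_{k\ge1}k^{-2}\log(1+Ck\sqrt\epsilon)\Big).$$
The terms with $k\le\epsilon^{-1/2}$ contribute $O(\sqrt\epsilon\log(e/\epsilon))$ to the sum, and the others contribute $O(\sqrt\epsilon)$. ∎

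From now on, write $\Gamma=\kappa\delta^2\Lambda^2$.

**Lemma A.2.** *There are absolute constants $C_0$ and $c_0\le1/e$ such that the following holds when $\kappa\delta\le c_0$. The number $\epsilon$ in (3) is at most $1$. Let $\gamma_1,\dots,\gamma_N$ be any vectors of norm at most $1$. Set $p_t=q_t=0$ for $t\le1$, and*
$$q_{t+1}=q_t-\eta\gamma_t,\qquad\sum_i\phi_ip_{t+1-i}=\bar p_t-\tau\eta\gamma_t,\qquad v_t=p_t-q_t.$$
*Then*
$$\sum_{t=1}^N\langle\gamma_t,\bar p_t-q_t\rangle+4\kappa\sum_{t=1}^N\|v_t\|^2\le CN\big(\Gamma+\sqrt{\eta\Gamma}\big).$$

*Proof.* Steps 1 and 2 hold for every $\epsilon\in(0,1]$.

*Step 1: transfer functions.* The only zero of $\phi-zh=\phi(1-B)$ in the closed disc is a simple zero at $1$. So
$$\phi-zh=\tau(1-z)Q(z),$$
where $Q$ is a polynomial of degree $m-1$ with $Q(1)=1$ and no zeros in the closed disc. Define
$$W=\frac{\tau z}{\phi-zh},\qquad V=W-\frac z{1-z}=(1-Q)W,\qquad Y=hW-\frac z{1-z}=(h-Q)W.$$
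Both $V$ and $Y$ are analytic on a neighborhood of the closed disc.

Set $\gamma_t=0$ for $t>N$ and let $G(z)=\sum_t\gamma_tz^t$. The generating functions of $p_t$, $v_t$ and $\bar p_t-q_t$ are $-\eta WG$, $-\eta VG$ and $-\eta YG$, respectively.

On the unit circle away from $1$ we have $\operatorname{Re}\frac z{1-z}=-\frac12$. Also $hW=\tau B/(1-B)$ and $\operatorname{Re}\frac B{1-B}=\frac{1-|B|^2}{2|1-B|^2}-\frac12$. Together with (2), these give
$$\operatorname{Re}Y=\frac\epsilon{2\tau}(1-|h|^2)|W|^2-\frac{\tau-1}2.\tag{7}$$

*Step 2: the size of the overshoot.* We claim that on the unit circle away from $1$,
$$|V|^2\le C_2\big((1-|h|^2)|W|^2+m^2\big).\tag{8}$$
For $|\omega|\ge\pi/m$, this follows from $|V|\le|W|+m/2$ and $1-|h|^2\ge\frac12$.

For smaller frequencies, first consider the circle $|z|=1-1/m$. There $|\phi|\le1$ by the maximum principle, and $|h|\le2/(m|1-z|)$. Julia's lemma and the inequality $1-|B|^2\le2|1-B|$ give $|1-B|\le2\tau m|1-z|^2$. Therefore, on this circle,
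$$|hQ|=\frac{|h|\,|\phi|\,|1-B|}{\tau|1-z|}\le4.$$
The polynomial $hQ$ has degree $2m-2$, so $|hQ|\le4e^2$ on the unit circle. Bernstein's inequality then gives $|1-hQ|\le Cm|\omega|$ there.

For $|\omega|\le\pi/m$ we have $|h|\ge2/\pi$ and $|1-h|\le m|\omega|$. So $|1-Q|=|h-hQ|/|h|\le Cm|\omega|$. By (6), $|1-Q|^2\le C(1-|h|^2)$, which proves (8).

*Step 3: the choice of $\epsilon$.* Take $C_0\ge1$ so large that $8C_2/C_0+24C_1C_2/\sqrt{C_0}\le1$. Then take $c_0\le1/e$ so small that $\epsilon\le1$.

We have $\Lambda\ge1$ and $\log(e/\epsilon)\le3\Lambda$. By Lemma A.1, $\eta(\tau-1)\le3C_1\delta\Lambda\sqrt\epsilon$. Combining this with (3) gives
$$8C_2\kappa\eta\tau\le\epsilon\qquad\text{and}\qquad\eta(\tau-1)\le C\big(\Gamma+\sqrt{\eta\Gamma}\big).$$
By (7), (8) and these two inequalities,
$$-\eta\operatorname{Re}Y+4\kappa\eta^2|V|^2\le\frac{\eta(\tau-1)}2+4C_2\kappa\delta^2\le C\big(\Gamma+\sqrt{\eta\Gamma}\big).$$
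Multiply by $\|G\|^2$ and average over the unit circle. Parseval's identity gives the lemma. ∎

### A.3 Removing the Lag of a Constrained Learner

Call a base learner *$(\eta,\kappa)$-regular* if, for all inputs $\|g_t\|\le1$, its points $w_t\in\mathcal K$ and symmetric matrices $A_t$ satisfy:

- **(R1)** $\|A_t\|\le1$ and $\|A_{t+1}-A_t\|\le\kappa\eta$ in operator norm.
- **(R2)** $\|w_{t+1}-w_t+\eta A_t^2g_t\|\le\kappa\eta^2$.
- **(R3)** $\operatorname{dist}(w_t+A_tv,\mathcal K)\le\kappa\|v\|^2$ for every $v\in\mathbb R^n$.

**Lemma A.3.** *Run Algorithm 1 for $N$ rounds on admissible losses, with an $(\eta,\kappa)$-regular base learner and $\kappa\delta\le c_0$. Then*
$$\sum_{t=1}^N\big(f_t(\mathbf x_t)-\tilde f_t(w_t)\big)+\kappa\sum_{t=1}^N\|x_t-w_t\|^2\le CN\big(\Gamma+\sqrt{\eta\Gamma}\big).$$

*Proof.* Put $\gamma_t=A_tg_t$, and set $w_s=w_1$ and $A_s=A_1$ for $s\le1$. Fix $t$ and $s$ with $t-m<s\le t$.

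We have $q_s-q_t=\eta\sum_{j=\max(s,1)}^{t-1}\gamma_j$. Sum (R2) over the same range, and use (R1) to replace $A_j\gamma_j$ by $A_t\gamma_j$. This gives
$$\|w_s-w_t-A_t(q_s-q_t)\|\le2\kappa\delta^2.$$
By (R3), $\|x_s-w_s-A_sv_s\|\le\kappa\|v_s\|^2$. By (R1), $\|(A_s-A_t)v_s\|\le\kappa\delta\|v_s\|$. Adding the three estimates,
$$\|x_s-w_t-A_t(p_s-q_t)\|\le\tfrac52\kappa\delta^2+\tfrac32\kappa\|v_s\|^2.$$

Projection is nonexpansive, so $\|x_s-w_s\|\le\|v_s\|$. Since $\kappa\eta\le1$, (R2) also gives $\|w_s-w_t\|\le2\delta$. Hence $\frac12\|x_s-w_t\|^2\le\|v_s\|^2+4\delta^2$.

Inserting both bounds into (1) with $w=w_t$,
$$f_t(\mathbf x_t)-\tilde f_t(w_t)\le\langle\gamma_t,\bar p_t-q_t\rangle+7\kappa\delta^2+\frac{3\kappa}m\sum_{s=t-m+1}^t\|v_s\|^2.$$
Sum over $t$, add $\kappa\sum_t\|x_t-w_t\|^2\le\kappa\sum_t\|v_t\|^2$, and apply Lemma A.2. ∎

### A.4 Convex Loss Functions

We first construct regular base learners.

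**Lemma A.4.** *On the unit ball, the learner (4) is $(\eta,4)$-regular. For every $x$ in the ball, $\sum_{t=1}^T\langle g_t,w_t-x\rangle\le1/\eta+\eta T/2$.*

*Proof.* Write $s=1/\Phi(\theta)\in(0,1]$. Then $w=s\theta$, $\|w\|^2=1-s^2$, and
$$\nabla^2\Phi=s(I-ww^\top),\qquad A=\sqrt s\Big(I-\frac{ww^\top}{1+s}\Big).$$
Since $\nabla s=-s^2w$ and $\|\nabla^2\Phi\|\le1$, the functions $s$, $\sqrt s$ and $w$ are $1$-Lipschitz in $\theta$. So $A$ is $4$-Lipschitz and $\nabla^2\Phi$ is $3$-Lipschitz. This gives (R1) and (R2).

For (R3), note that $Aw=s^{3/2}w$. Hence
$$\|w+Av\|^2\le1-s^2+2s\|v\|+\|v\|^2\le1+2\|v\|^2,$$
and $w+Av$ is within $\|v\|^2$ of the ball.

For the regret bound, sum $\Phi(\theta_{t+1})\le\Phi(\theta_t)-\eta\langle g_t,w_t\rangle+\eta^2/2$ over $t$. Then use $\Phi(0)=1$ and $\Phi(\theta)\ge\langle\theta,x\rangle$. ∎

**Lemma A.5.** *Let $0<\rho\le1$ and $0\le\mu\le1$. Let $F_1$ be the sum of $\rho\mathcal R$ and a quadratic whose Hessian is at least $I$. Define*
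$$w_t=\arg\min F_t,\qquad A_t=\nabla^2F_t(w_t)^{-1/2},\qquad F_{t+1}=F_t+\eta\ell_t,$$
*where $\ell_t(x)=\langle g_t,x-w_t\rangle+\frac\mu2\|x-w_t\|^2$. There is an absolute constant $C_3\ge1$ such that this learner is $(\eta,\kappa)$-regular for $\kappa=C_3/\sqrt\rho$, provided $\kappa\eta\le1$.*

*Proof.* Let $H=\nabla^2F_t(w_t)$, so that $H\succeq I$ and $H\succeq\rho\nabla^2\mathcal R(w_t)$. Put $\alpha=\eta/\sqrt\rho\le1/C_3$, which is small when $C_3$ is large.

On the ellipsoid $\mathcal E=\{x:\|H^{1/2}(x-w_t)\|\le3\eta\}$ we have $\|x-w_t\|_{w_t}\le3\alpha$. By (B1) and $\eta\mu I\preceq\alpha H$,
$$(1-C\alpha)H\preceq\nabla^2F_{t+1}(x)\preceq(1+C\alpha)H\qquad(x\in\mathcal E).$$
Also $\nabla F_{t+1}(w_t)=\eta g_t$. So on the boundary of $\mathcal E$,
$$F_{t+1}(x)-F_{t+1}(w_t)\ge-3\eta^2+\tfrac92(1-C\alpha)\eta^2>0.$$
By convexity, $w_{t+1}\in\mathcal E$.

It follows that $w_{t+1}-w_t=-\eta\hat H^{-1}g_t$, where $\hat H$ is the average of $\nabla^2F_{t+1}$ on the segment $[w_t,w_{t+1}]$. Since $\|\hat H^{-1}-H^{-1}\|\le C\alpha$, (R2) holds.

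Similarly, $(1-C\alpha)A_t^2\preceq A_{t+1}^2\preceq(1+C\alpha)A_t^2$. The square root is operator monotone, so $\|A_{t+1}-A_t\|\le C\alpha$. This is (R1).

For (R3), if $\|v\|<\sqrt\rho$ then $\|A_tv\|_{w_t}<1$, and $w_t+A_tv\in\mathcal K$ by (B1). Otherwise its distance to $\mathcal K$ is at most $\|v\|\le\|v\|^2/\sqrt\rho$. ∎

**Proof of Theorem 3.1.** For a general $\mathcal K$, use Lemma A.5 with $\mu=0$ and $F_1=\frac12\|x\|^2+\rho\mathcal R$. Strong convexity gives $\min F_{t+1}\ge\min F_t-\eta^2/2$, and $\min F_1\ge0$. Evaluate $F_{T+1}$ at $(1-1/T)x+x_c/T$ and use (B3). For every $x\in\mathcal K$ we get
$$\sum_{t=1}^T\langle g_t,w_t-x\rangle\le\frac1{2\eta}+\frac{\rho\nu\log T}\eta+\frac{\eta T}2+2.\tag{9}$$

*Parts (a) and (b).* For (a), use Lemma A.4, with $\kappa=4$. For (b), take $\rho=1/(\nu\log T)$, so that $\kappa=C_3\sqrt{\nu\log T}$. In both cases, convexity of $\tilde f_t$ and Lemma A.3 give
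$$R_{T,m}\le C\big(1/\eta+\eta T+T\Gamma\big)\qquad\text{whenever }\kappa\eta m\le c_0.$$

Let $\eta_*=\kappa^{-1/3}/\Psi$. Then $\kappa\eta_*m=(\kappa^2m/(TL^2))^{1/3}$, and $\log\frac1{\kappa\eta_*m}\le L$.

If $\kappa\eta_*m\le c_0$, choose $\eta=\min\{T^{-1/2},\eta_*\}$. In this range $\Gamma$ increases with $\eta$, so $T\Gamma\le T\kappa\eta_*^2m^2L^2=\kappa^{1/3}\Psi$. Hence $R_{T,m}\le C(\sqrt T+\kappa^{1/3}\Psi)$.

If $\kappa\eta_*m>c_0$, then $\kappa\ge c\sqrt{T/m}$, and so $\kappa^{1/3}\Psi\ge c\sqrt{mT}$. Plain RFTL then achieves the same bound.

*Part (c).* Take $\eta=T^{-1/2}$ and $\rho=\chi/(\nu\log T)$. Then $\kappa\delta\le C_3\sqrt\chi\le c_0$ and $\Lambda\le\log T$. Therefore $T\Gamma\le C_3\sqrt{\chi T}$ and $T\sqrt{\eta\Gamma}\le C\chi^{1/4}\sqrt T$. The right side of (9) is at most $(1+2\chi)\sqrt T$. Adding the bound of Lemma A.3 completes the proof. ∎

### A.5 Extending Algorithm 1 to Strongly Convex Loss Functions

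Let $\ell_t$ be as in Lemma A.5, and put
$$S_t(x)=\frac{\mu m}2\|x\|^2+\sum_{s<t}\ell_s(x).$$
The Hessian of $S_t$ is $\mu(m+t-1)I$.

For $j\ge0$, let $N_j=2^jm$. Stage $j$ consists of the rounds with $N_j\le m+t-1<2N_j$. Its parameters are
$$\eta_j=\frac1{\mu N_j},\qquad\rho_j=2^{-3j/2},\qquad\kappa_j=C_32^{3j/4},\qquad b_j=\frac{\rho_j}{\eta_j}=\mu m2^{-j/2}.$$
Its base learner is that of Lemma A.5, with $F_t=\eta_j(S_t+b_j\mathcal R)$.

Since $\kappa_j\eta_jm=C_32^{-j/4}/\mu$, this quantity is at most $c_0$ from some stage $j_0=j_0(\mu)$ on. Before stage $j_0$ we play $x_t=w_t$. In each stage $j\ge j_0$ we run Algorithm 1 with $p$ and $q$ reset to zero.

**Proof of Theorem 3.2.** We bound three contributions.

*The base learner.* Let $P_t^j=\min(S_t+b_j\mathcal R)$. For $t$ in stage $j$, the function $S_{t+1}+b_j\mathcal R$ is $\mu(m+t)$-strongly convex. At $w_t$ it has value $P_t^j$ and gradient $g_t$. So
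$$P_{t+1}^j\ge P_t^j-\frac1{2\mu(m+t)}.$$
Each $\ell_s$ is $3$-Lipschitz on $\mathcal K$, so $S_t$ is $6N_j$-Lipschitz when $m+t-1\le2N_j$. For such $t$, (B3) with $\alpha=\rho_j$ gives
$$\min_{\mathcal K}S_t\le P_t^j\le\min_{\mathcal K}S_t+C\nu m(1+j)2^{-j/2}.$$
Chaining these inequalities from $P_1^0\ge0$ yields $\min_{\mathcal K}S_{T+1}\ge-\frac{\log T}{2\mu}-C\nu m$. Strong convexity gives $\tilde f_t(w_t)-\tilde f_t(x)\le-\ell_t(x)$. Therefore, for every $x\in\mathcal K$,
$$\sum_{t=1}^T\big(\tilde f_t(w_t)-\tilde f_t(x)\big)\le\frac{\log T}{2\mu}+C\nu m.$$

*Within stages.* It remains to bound $\sum_t(f_t(\mathbf x_t)-\tilde f_t(w_t))$. Any two values of $f_t$ differ by at most $2$, so the stages before $j_0$ contribute at most $C_\mu m$.

For $j\ge j_0$, let $E_j$ be the sum of $\|x_t-w_t\|^2$ over stage $j$, and let $t_j$ be its first round. Suppose for the moment that all decisions before $t_j$ are replaced by $w_{t_j}$. This does not affect the gradients $g_t$. By Lemma A.3, stage $j$ then contributes at most
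$$C_\mu\big(m(1+j)^22^{-j/4}+\sqrt m\,(1+j)2^{-j/8}\big)-\kappa_jE_j.\tag{10}$$

*Between stages.* The replacement affects at most the first $m$ rounds of a stage. Undoing it costs at most $2m$ for $j=j_0$.

For later stages, let $y_t=\arg\min_{\mathcal K}S_t$. For $t$ in stage $j$, optimality of $y_t$ and (B2) give
$$\mu N_j\|w_t-y_t\|^2\le\langle\nabla S_t(w_t),w_t-y_t\rangle=b_j\langle\nabla\mathcal R(w_t),y_t-w_t\rangle\le\nu b_j.$$
So $\|w_t-y_t\|\le\sqrt{\nu\rho_j}$. Also $\|y_{t+1}-y_t\|\le3\eta_j$, because $S_t$ is $(1/\eta_j)$-strongly convex and $\ell_t$ is $3$-Lipschitz. For $t_j-m\le s<t_j$ it follows that
$$\|w_s-w_{t_j}\|\le C_\mu\sqrt\nu\,2^{-3j/4}.$$
Since $f_t$ is $1$-Lipschitz, undoing the replacement in a stage $j>j_0$ costs at most
$$\sqrt{mE_{j-1}}+C_\mu m\sqrt\nu\,2^{-3j/4}\le\kappa_{j-1}E_{j-1}+\frac m{\kappa_{j-1}}+C_\mu m\sqrt\nu\,2^{-3j/4}.$$
The first term on the right is cancelled by (10) for stage $j-1$. All remaining terms, here and in (10), sum to at most $C_\mu\nu m$. ∎

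## Appendix B: Complete Analysis for Section 4

We first bound what a player can earn against gradients obtained by filtering independent noise (B.1). We then design the filter (B.2) and derive the lower bounds (B.3 and B.4).

### B.1 The Player's Gain Against Filtered Noise

Let $u_0=1,u_1,u_2,\dots$ be real numbers with $u_j=0$ for $j\ge T/2$. Define
$$U_j=u_j+\dots+u_{j+m-1},\qquad D(u)=\sum_{j\ge1}\Big[(u_j-u_{j+m})^2+(U_j/m)^2\Big].$$
Let $\xi_s$ be independent mean-zero random vectors that vanish unless $1\le s\le T/2$. Put
$$\Sigma=\sum_s\mathbb E\|\xi_s\|^2,\qquad g_t=\sum_{j\ge0}(u_j-u_{j+1})\xi_{t-j}.$$
Then $g_t=0$ outside $[1,T]$, and $\sum_tg_t=\sum_s\xi_s$.

**Lemma B.1.** *Suppose each $x_s$ lies in the unit ball and depends only on $(\xi_r)_{r<s}$ and independent randomness. Then*
$$\mathbb E\sum_{t=1}^T\Big[\langle g_t,\bar x_t\rangle+\tfrac12\operatorname{Var}(\mathbf x_t)\Big]\ge-\frac{C\,\Sigma\,D(u)}{m^2}-m.$$

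*Proof.* Extend $x_s$ by zero outside $[2-m,T]$, and let $\mathcal V=\sum_{t\in\mathbb Z}\operatorname{Var}(\mathbf x_t)$. Each variance is at most $1$, so the windows outside $[1,T]$ contribute at most $2m$ to $\mathcal V$.

Let $X(z)=\sum_sx_sz^s$. By Parseval's identity,
$$\mathcal V=\sum_s\|x_s\|^2-\sum_s\|\bar x_s\|^2=\frac1{2\pi}\int_{-\pi}^\pi(1-|h|^2)\|X\|^2d\omega.$$
Both $|1-h|$ and $|1-z^m|$ are at most $\min\{2,m|\omega|\}$. So (6) gives
$$\sum_s\|x_s-\bar x_s\|^2+\sum_s\|x_s-x_{s-m}\|^2\le C\mathcal V.\tag{11}$$

The part of $g_s+\dots+g_{s+m-1}$ that is known when $x_s$ is chosen is
$$\pi_s=\sum_{j\ge1}(u_j-u_{j+m})\xi_{s-j}.$$
The rest has conditional mean zero. Therefore $\mathbb E\sum_t\langle g_t,\bar x_t\rangle=\frac1m\mathbb E\sum_s\langle x_s,\pi_s\rangle$.

Let $\zeta_s=\sum_{j\ge1}U_j\xi_{s-j}$, so that $\pi_s=\zeta_s-\zeta_{s+1}+U_1\xi_s$. Since $\xi_s$ is independent of $\bar x_s$, summation by parts gives
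$$\mathbb E\sum_s\langle\bar x_s,\pi_s\rangle=\mathbb E\sum_s\langle\bar x_s-\bar x_{s-1},\zeta_s\rangle=\mathbb E\sum_s\langle x_s-x_{s-m},\zeta_s/m\rangle.$$
Consequently,
$$\mathbb E\sum_t\langle g_t,\bar x_t\rangle=\frac1m\,\mathbb E\sum_s\Big[\langle x_s-\bar x_s,\pi_s\rangle+\langle x_s-x_{s-m},\zeta_s/m\rangle\Big].$$

By independence, $\mathbb E\sum_s(\|\pi_s\|^2+\|\zeta_s/m\|^2)=\Sigma D(u)$. Cauchy–Schwarz and (11) bound the last display from below by
$$-\frac Cm\sqrt{\mathbb E\mathcal V\cdot\Sigma D(u)}\ \ge\ -\frac12\mathbb E\mathcal V-\frac{C\,\Sigma D(u)}{m^2}.$$
Adding $\frac12\mathbb E\sum_{t=1}^T\operatorname{Var}(\mathbf x_t)\ge\frac12\mathbb E\mathcal V-m$ proves the lemma. ∎

### B.2 A Logarithmic Cutoff

The adversary needs the differences of $u$ to be small at lag $1$, to keep $g_t$ bounded, and at lag $m$, to keep $D(u)$ small. If the time axis is wound around a cylinder of circumference $m$, these two lags become the two directions of a planar grid. This is the source of the logarithm.

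**Lemma B.2.** *Let $d\ge1$ and $M\ge3$ be integers with $M^4d\le m$, and let $a=\lceil\log M\rceil$. There is a sequence with $u_0=1$ and $u_j=0$ for $j\ge aMm$ such that*
$$\sum_{j\ge0}(u_j-u_{j+1})^2\le\frac Cd,\qquad D(u)\le\frac{Cd}{\log^2M}.$$

*Proof.* Write $j=\ell m+i$ with $\ell\ge0$ and $-m/2<i\le m/2$. Set
$$r_j=\frac\ell a+\frac{|i|}d,\qquad u_j=\max\Big\{0,\ 1-\frac{\log(1+r_j)}{\log M}\Big\}.$$
At most $2ad(k+1)$ indices have $r_j\in[k,k+1)$. Hence
$$Z:=\sum_{j:\,r_j<M}(1+r_j)^{-2}\le Cad\log M.$$

Passing from $j$ to $j+m$ increases $r_j$ by $1/a$. Passing from $j$ to $j+1$ changes it by $1/d$, except where $i$ wraps around. There both values of $u$ vanish, since $m/2-1\ge Md$.

As a function of $r$, the cutoff has slope at most $1/((1+r)\log M)$ in absolute value, and it vanishes for $r\ge M-1$. So
$$\sum_j(u_j-u_{j+1})^2\le\frac{2Z}{d^2\log^2M}\le\frac Cd,\qquad\sum_j(u_j-u_{j+m})^2\le\frac Z{a^2\log^2M}\le\frac{Cd}{\log^2M}.$$

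Finally, $0\le u_j\le1$, and $u$ is supported on at most $2Md$ residues modulo $m$. Hence $0\le U_j\le2Md$, and
$$\sum_j(U_j/m)^2\le aMm\cdot\frac{4M^2d^2}{m^2}\le\frac{4ad}M\le\frac{Cd}{\log^2M}.\qquad∎$$

### B.3 Proof of Theorem 4.1

It suffices to bound the expected regret under a random sequence of losses. The losses (5) are admissible, because $\operatorname{Var}$ is the squared window norm of an orthogonal projection of $\mathbf x$. Their best fixed decision has total loss $-\frac12\|\sum_tg_t\|$. Fix a unit vector $\mathbf e$.

*Two simple bounds.* If $g_t=\pm\mathbf e$ with independent signs, the player's expected loss is nonnegative. This forces regret $c\sqrt T$.

Next, draw a single sign, use it for $t\le\lceil m/4\rceil$, and set $g_t=0$ afterwards. In those rounds at most a quarter of the window depends on the sign, so $|\mathbb E\langle g_t,\bar x_t\rangle|\le\frac14$. This forces regret $cm$.

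When $T/m$ is bounded, $\Psi=O(m)$. So in (a) and (b) we may assume that $T/m$ exceeds any given absolute constant.

*Part (a).* Let $\Psi_0=(m^2T)^{1/3}$ and $d=\lfloor c_1\Psi_0^2/T\rfloor\le m$, for a small constant $c_1$. If $d=0$, then $\Psi_0=O(\sqrt T)$ and we are done.

Otherwise take $u_j=\max\{0,1-j/d\}$. Let $\xi_s=\pm d\,\mathbf e$ with independent signs for $s=1,d+1,2d+1,\dots$ up to $T/2$, and let $\xi_s=0$ for other $s$. Then
$$\|g_t\|\le1,\qquad\Sigma\le Td,\qquad D(u)\le2d,\qquad\mathbb E\Big\|\sum_s\xi_s\Big\|\ge c\sqrt{Td}.$$
By Lemma B.1,
$$2\,\mathbb ER_{T,m}\ge c\sqrt{Td}-\frac{CTd^2}{m^2}-m\ge\big(c\sqrt{c_1}-Cc_1^2\big)\Psi_0-m.$$
Choose $c_1$ small and then $T/m$ large. The right side is then at least $c\Psi_0$.

*Part (b).* Let $d=\lfloor c_2\Psi^2/T\rfloor$ for a small constant $c_2$. As before, we may assume $d\ge1$.

Take $M=\lfloor(T/m)^{1/16}\rfloor$. We have $d\le m(T/m)^{-1/3}L^{4/3}$. So for large $T/m$, the hypotheses of Lemma B.2 hold, $aMm\le T/2$, and $\log M\ge cL$. Let $u$ be the sequence from that lemma.

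For $1\le s\le T/2$, draw $\xi_s\sim\mathcal N(0,\frac{c_3d}nI)$. Here $c_3$ is an absolute constant small enough that $c_3d\sum_j(u_j-u_{j+1})^2\le\frac1{16}$. Each $g_t$ is then an isotropic Gaussian with $\mathbb E\|g_t\|^2\le\frac1{16}$. Gaussian concentration and $n\ge\log T$ give
$$\Pr(\|g_t\|>1)\le e^{-9n/2}\le T^{-4}.$$

The adversary uses (5) with each $g_t$ projected onto the unit ball. By Cauchy–Schwarz, the projection moves $g_t$ by at most $T^{-2}$ in expectation. So evaluating the same decisions on the unprojected losses changes the expected regret by at most $1/T$. These decisions satisfy the hypothesis of Lemma B.1.

Since $\Sigma\le c_3Td$ and $\mathbb E\|\sum_s\xi_s\|\ge c\sqrt{Td}$, we obtain
$$2\,\mathbb ER_{T,m}\ge c\sqrt{Td}-\frac{CTd^2}{m^2L^2}-m-1\ge\big(c\sqrt{c_2}-Cc_2^2\big)\Psi-m-1.$$
The second inequality uses $\Psi^3=m^2TL^2$. Choose $c_2$ small and then $T/m$ large.

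*Part (c).* Use $f_t(\mathbf x_t)=\frac14\|\bar x_t-y_t\|^2$ with $\|y_t\|\le1$. These losses are admissible and $\frac12$-strongly convex on the diagonal.

The point $\mathbb E\bar x_t$, averaged over the player's randomness, is a deterministic prediction of $y_t$ from $y_1,\dots,y_{t-1}$. By Jensen's inequality, its loss is at most the player's expected loss. The minimax regret for predicting points of the unit ball under squared distance is $\Theta(\log T)$ [TW00, ABRT08]. This gives the bound $c\log T$.

For the bound $cm$, let all $y_t$ equal $\pm\mathbf e$ with a single random sign. The best fixed decision has zero loss. For $t\le\lceil m/4\rceil$ we have $\mathbb E\langle\bar x_t,y_t\rangle\le\frac14$, so the player's expected loss in each of these rounds is at least $\frac14(\frac34)^2$. ∎

### B.4 Proof of Proposition 4.2

*Dropping an assumption.* RFTL gives the upper bound. The lower bound adapts the block construction of [KDK23].

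Let $g_t=\pm1$ be constant on blocks of length $\lfloor m/2\rfloor+1$, with independent signs. Then $\mathbb E|\sum_tg_t|\ge c\sqrt{mT}$. Let $y_t$ be the mean of the oldest $\lceil m/2\rceil$ entries of $\mathbf x_t$. It is independent of $g_t$.

Without symmetry, use the linear loss $\frac12g_ty_t$, which has mean zero.

Without smoothness, use the symmetric convex loss $\frac12\big(g_t\bar x_t+\sqrt{\operatorname{Var}(\mathbf x_t)}\big)$. Put $p=\lfloor m/2\rfloor/m\le\frac12$. The variance of the window is at least the variance between its older and newer parts, which is $\frac{1-p}p(\bar x_t-y_t)^2$. So this loss is at least $\frac12g_ty_t$.

Both losses are $1$-Lipschitz. In both cases the best fixed decision has total loss $-\frac12|\sum_tg_t|$, so the expected regret is at least $c\sqrt{mT}$.

*Plain RFTL.* Use the admissible losses $g_t\bar x_t$. RFTL plays $x_s=-H'(S_s)$, where
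$$S_s=\sum_{r<s}g_r,\qquad H(S)=\max_{|x|\le1}\Big(Sx-\frac{x^2}{2\eta}\Big).$$
The sequence $g_t\equiv1$ forces regret $c\min\{T,1/\eta\}$.

For a second sequence, repeat $\lfloor T/(3m)\rfloor$ times the pattern of $m$ zeros, $m$ ones and $m$ minus ones, and pad with zeros. Every fixed decision has total loss $0$. Since $S$ has finite support, $\sum_s(H(S_{s+m})-H(S_s))=0$. Therefore
$$\sum_tg_t\bar x_t=\frac1m\sum_s\Big[H(S_{s+m})-H(S_s)-H'(S_s)(S_{s+m}-S_s)\Big].$$
Every bracket is nonnegative, by convexity of $H$. In each period, at least $m/2$ indices have $S_s=0$ and $S_{s+m}\ge m/2$. Their brackets are at least $H(m/2)\ge c\min\{\eta m^2,m\}$. So the regret is at least $cT\min\{\eta m,1\}$.

The first sequence gives $\Omega(\sqrt{mT})$ when $\eta\le1/\sqrt{mT}$, and the second gives it otherwise. ∎

## Appendix C: Efficient Implementation of Algorithm 1

The polynomial $\phi$ depends only on $m$ and $\epsilon$, so it is computed once per run or stage. For $\epsilon<1$, its zeros are the zeros outside the unit disc of
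$$z^{m-1}\big((1-\epsilon)h(z)h(1/z)+\epsilon\big),$$
which is a polynomial of degree $2m-2$.

Each round then needs one gradient of $\tilde f_t$ and $O(mn)$ arithmetic operations for the filter. For the learner (4), computing $w_t$, multiplying by $A_t$ and projecting each take $O(n)$ operations. The learner of Lemma A.5 needs one convex minimization, one matrix square root and one projection per round.
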